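# The Dynamic Defender-Attacker Blotto Game on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic Defender-Attacker Blotto game, two players move divisible resources over a graph, and the Defender must never be outnumbered at any node. The maximum outdegree is a lower bound on the resource ratio that the Defender needs, and this bound is exact on cycles. This work asks what is needed on a typical graph of a given degree. We consider the uniformly random $d$-regular graph on $N$ nodes, with two-way edges and self-loops. For every $3\le d<N$, we determine the critical ratio up to absolute constant factors, with probability tending to one. For fixed $d$, the ratio has order $\sqrt N$. As $d$ grows, the ratio zigzags, so a higher degree can make defense polynomially cheaper. The outdegree bound has the correct order exactly when $d=\Omega(\sqrt N)$.

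## I. Introduction

Shishika, Guan, Dorothy and Kumar [1] introduced the dynamic Defender-Attacker Blotto (dDAB) game to model contested allocation in which resources take time to travel. They showed that the Defender must outnumber the Attacker by at least the maximum outdegree, and that this factor suffices on a directed cycle with self-loops. Guan et al. [2] defined the critical resource ratio, characterized it through a recursion on safe sets, and proved that splitting does not help the Attacker. Chen et al. [3] studied the defense of a path under limited sensing. These works do not estimate the ratio on large unstructured graphs.

Pursuit games, by contrast, are well studied on random graphs. Bollobás, Kun and Leader [4] bounded the cop number from below by counting non-backtracking walks. Łuczak and Prałat [5] found that its exponent zigzags with the degree, and Prałat [6] proved a similar theorem for the containment game. Prałat and Wormald [7] showed that $O(\sqrt N)$ cops suffice on random regular graphs. These results do not determine the dDAB ratio. Cops have to succeed once, whereas the Defender has to anticipate every move of its opponent forever.

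In this work, we ask whether the degree governs the cost of defense on a typical graph, as it does on the cycle. Below degree $\sqrt N$, the cost behaves very differently from the degree. A two-dimensional torus has ratio $5$, but almost every $4$-regular graph has ratio of order $\sqrt N$. Raising the degree from $N^{1/3}$ to $N^{1/2}$ lowers the typical ratio from $N^{2/3-o(1)}$ back to order $\sqrt N$.

Our Defender sends out a sortie at every step, aimed at the places where the Attacker could be a fixed time later. Assigning pursuers to such places by Hall's theorem is standard [6], [7], and squads working in shifts appear in [8]. Here the additional difficulties are to recycle and share the resources at a constant-factor cost, and to prove a lower bound with no logarithmic loss.

The contributions of this paper are: (i) a feedback strategy that turns a static covering condition on a regular graph with strong expansion into indefinite defense; (ii) a matching Attacker winning condition on random regular graphs; and (iii) the resulting order of the critical ratio on random regular graphs of every degree $d\ge3$.

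## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple $d$-regular graph on $N$ nodes, with $d\ge3$. In one step, resources may cross an edge in either direction or stay in place. In the terms of [1], every node has a self-loop and outdegree $d+1$. We do not count self-loops as edges below. The reachable set $\mathcal R(\mathbf x)$ consists of the vectors $K\mathbf x$, where $K$ is column stochastic and uses only these moves.

The Defender and the Attacker have total resources $X$ and $Y$. As in [2], the Attacker announces an allocation $\mathbf y_0$, and the Defender then picks any allocation $\mathbf x_1$. The players alternately choose
$$\mathbf y_1\in\mathcal R(\mathbf y_0),\quad \mathbf x_2\in\mathcal R(\mathbf x_1),\quad \mathbf y_2\in\mathcal R(\mathbf y_1),\ \dots$$
with full knowledge of the past. The Attacker wins if $[\mathbf y_t]_v>[\mathbf x_t]_v$ for some node $v$ and some $t\ge1$.

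The *critical resource ratio* $\alpha(\mathcal G)$ is the infimum of the ratios $X/Y$ for which the Defender can prevent this. We normalize $Y=1$. The outdegree bound of [1] and the strategy of keeping one unit on every node give
$$d+1\le\alpha(\mathcal G)\le N.\tag{1}$$

**Problem 1.** What is the order of $\alpha(\mathcal G)$ when $\mathcal G$ is chosen uniformly among the $d$-regular graphs on $N$ nodes?

Throughout, $dN$ is even, logarithms are natural, and implicit constants are absolute. An event holds *a.a.s.* if its probability tends to one as $N\to\infty$. Put $q=d-1$, and define the integer $k\ge0$ by $q^{2k}\le N<q^{2k+2}$. Let
$$\lambda=\frac{q^{2k+1}}N\in(1/q,\,q],\qquad \tau=\frac{\log d}{\lambda},\qquad \nu=\frac{\log d}{\log(e+\tau)},\qquad \mu=\lambda+\nu,$$
and
$$\Phi=\begin{cases}q^{k+1}/\mu&\text{if }k\ge1,\\ q&\text{if }k=0.\end{cases}$$

**Theorem 1 (Critical Ratio).** *There are absolute constants $c,C>0$ such that, for every sequence $3\le d=d(N)<N$, the random $d$-regular graph a.a.s. satisfies*
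$$c\,\Phi\le\alpha(\mathcal G)\le C\,\Phi.$$

Roughly, the Attacker can reach $q^{k+1}$ nodes in $k+1$ steps, and a well-placed unit of resource can be responsible for $\mu$ of them. We will use the elementary bounds
$$\frac12\le\nu\le\log d,\qquad \frac{e\mu}{\lambda}\ge\frac{e+\tau}{\log(e+\tau)}\ge\sqrt{e+\tau}.\tag{2}$$

We write $B_r(W)$ for the set of nodes within distance $r$ of $W$. Regularity gives $|B_r(v)|\le dq^r/(d-2)\le3q^r$.

## III. Geometry of Random Regular Graphs

Let $\delta>0$ be a sufficiently small absolute constant. If $d>\delta N$, then Theorem 1 follows from (1). We therefore assume $d\le\delta N$ in Sections III–V, and take $N$ large.

### A. Revealing the Graph

Give each node $d$ numbered *ports*. The random graph is obtained from a uniform pairing of the $dN$ ports, conditioned to produce a simple graph. We reveal pairs one at a time, choosing the next port as a function of the past. The following is a standard switching estimate (see [9]).

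**Lemma 1.** *Suppose at most $dN/4$ ports have been revealed. Two given unrevealed ports are paired with conditional probability at most $2/(dN)$. Hence a given unrevealed port leads into a given node set $U$ with conditional probability at most $2|U|/N$.*

*Proof.* Let the ports be $h,h'$, at nodes $v,v'$. Take a simple pairing that contains the revealed pairs and $\{h,h'\}$. Choose an ordered unrevealed pair $(p,p')$ of this pairing, with $p$ outside $B_1(v)$ and $p'$ outside $B_1(v')$. There are at least $3dN/4-2d(d+1)\ge dN/2$ choices.

Replacing the two pairs by $\{h,p\}$ and $\{h',p'\}$ gives a simple pairing that still contains the revealed pairs. The result determines both the original pairing and the choice, which proves the bound. ∎

A non-backtracking walk from a given node is described by a *word*. The first letter selects one of $d$ ports, and each later letter selects one of the $q$ ports other than the arrival port. There are at most $3q^r$ words of length at most $r$.

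### B. Growth of Balls

Estimates close to the next lemma appear in [7]. We need them uniformly in $d$ and up to linear size.

**Lemma 2.** *There is an absolute $\gamma\in(0,1)$ such that a.a.s. the following hold for all $W\subseteq\mathcal V$.*

- **(P1)** *If $r\ge1$ and $|W|dq^{r-1}\le\delta N$, then at least $|W|q^r/5$ nodes are at distance exactly $r$ from $W$.*
- **(P2)** *$|B_r(W)|\ge\gamma\min\{N,q^r|W|\}$ for all $r\ge0$.*
- **(P3)** *If $|W|\le N/2$, then $|B_1(W)|\ge(1+\gamma)|W|$.*

*Proof.* For (P1), fix $W$ of size $s\ge1$, and put $\xi=N/(ds)\ge1/\delta$ and $\theta=\log\xi$. In round $l=0,\dots,r-1$, reveal the remaining ports at distance $l$ from $W$. Let $h_l$ be the number of unrevealed ports at distance $l$ after the first $l$ rounds. Let $c_l$ count the *collisions* in round $l$, that is, the revealed pairs that lead to a node already seen.

We have $h_0=ds$ and $h_{l+1}\ge q(h_l-2c_l)$. With $Z=\sum_{l<r}c_lq^{-l}$, the number of nodes at distance $r$ is therefore at least
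$$h_r/d\ge q^r(s-2Z/d).\tag{3}$$

Round $l$ has at most $dsq^l$ steps. By Lemma 1, each is a collision with conditional probability at most $6q^l/\xi$. Thus
$$\log\mathbb E\,e^{\theta Z}\le 6ds\sum_{l<r}\frac{q^{2l}}{\xi}\big(e^{\theta q^{-l}}-1\big)\le6ds\Big(1+\frac{2e\theta q^{r-1}}{\xi}+\frac{2\theta^2}{\sqrt\xi}\Big).\tag{4}$$
The three terms on the right come from $l=0$, from $l\ge1$ with $q^l\ge\theta$, and from $l\ge1$ with $q^l<\theta$. For the last two we used $e^x-1\le xe^x$.

Since $q^{r-1}\le\delta\xi$, the right side of (4) is at most $ds\theta/100$ when $\delta$ is small. Hence $\Pr(Z>0.4ds)\le\xi^{-0.39ds}$. As $d\ge3$ and $\delta$ is small, there are at most $(ed\xi)^s\le\xi^{0.34ds}$ sets of size $s$. Only the largest admissible $r$ needs checking, because $Z$ increases with $r$. The total failure probability is at most
$$\sum_{1\le s\le\delta N/d}(ds/N)^{ds/20}=o(1),$$
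and (3) gives (P1).

For (P2), let $r_0\ge1$ be the largest $r$ with $dq^{r-1}\le\delta N$. For $1\le r\le r_0$, apply (P1) to a largest admissible subset of $W$. This gives (P2) with constant $\gamma_0=\delta/15$. For $r>r_0$ and $W\ne\emptyset$,
$$|B_r(W)|\ge|B_1(B_{r_0}(W))|\ge\gamma_0^2\min\{N,q^{r_0+1}\}\ge\gamma_0^3N.$$

For (P3), the second largest adjacency eigenvalue is a.a.s. at most $2\sqrt{d-1}+o(1)$ for fixed $d$ [10], and $O(\sqrt d)$ for all $d\le N/2$ [11], [12]. Passing to subsequences on which $d$ is constant or tends to infinity shows that it is a.a.s. at most $0.95d$. Then at least $0.05d|W|(1-|W|/N)\ge d|W|/40$ edges leave $W$, and they reach at least $|W|/40$ nodes. Take $\gamma=\gamma_0^3$. ∎

### C. Common Neighbors

The next lemma will let several targets share one unit of resource.

**Lemma 3.** *There is an absolute $d_0$ such that, if $d\ge d_0$, $k\ge1$ and $dq^k\le N^{3/4}$, then a.a.s. the following hold.*

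- **(P4)** *$|B_{k+1}(u)|\ge(1-40/\log d)\,q^{k+1}$ for every node $u$.*
- **(P5)** *Let $A_1,\dots,A_r$ be disjoint sets, each of size $\beta N/d$, where $r\le\log d$, $\beta\le1$ and $(\beta/200)^r\ge d^{-1/5}$. Then at least $Nd^{-1/5}/4$ nodes have a neighbor in every $A_i$.*

*Proof.* The assumptions imply $d\le N^{2/5}$. For (P4), take $s=1$ and $r=k+1$ in (4), whose right side is then at most $7d\le7d\theta/\log d$. Hence $\Pr(Z>20d/\log d)\le\xi^{-13}=o(1/N)$, and (3) applies.

For (P5), first consider the uniform pairing without conditioning on simplicity. Fix the sets, let $A$ be their union, and let $S$ count the nodes outside $A$ that have a neighbor in every $A_i$.

A node outside $A$ has at least $(d/2)^r$ ordered lists of $r$ distinct ports. For each list, consider the event that its $i$-th port leads to $A_i$ for every $i$, while the node's other ports avoid $A$. These events are disjoint, and each has probability at least
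$$(\beta/d)^r(1-2r/d)^d\ge(\beta/d)^re^{-4r}.$$
Therefore $\mathbb ES\ge(N/2)(\beta/200)^r\ge Nd^{-1/5}/2$.

Reveal the partners of the at most $N\log d$ ports in $A$ one at a time. Exchanging two possible partners is a bijection between the completions. It alters at most two pairs and changes $S$ by at most $4$. Azuma's inequality gives
$$\Pr\big(S<Nd^{-1/5}/4\big)\le\exp\Big(-\frac{Nd^{-2/5}}{512\log d}\Big).$$

There are $\exp(O(N\log^2d/d))$ choices of the sets. For $d=o(\sqrt N)$, the pairing is simple with probability $\exp(-O(d^2))$ [13]. When $d_0\le d\le N^{2/5}$, the displayed bound absorbs both factors. ∎

## IV. Reachable Sets under Expansion

This section is deterministic and uses only (P2) and (P3). For a vector $\mathbf a\ge0$, let $\mathbf a(W)$ be its total on $W$. Let $\mathbf 1_W$ be the indicator vector of $W$.

**Definition 1.** We write $\mathbf a\preceq_r\mathbf b$ if $\mathbf a$ can be moved in $r$ steps to a vector that is entrywise at most $\mathbf b$.

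Moves are reversible, so this also means that a part of $\mathbf b$ can be moved to $\mathbf a$ in $r$ steps. By the max-flow min-cut theorem,
$$\mathbf a\preceq_r\mathbf b\iff \mathbf a(W)\le\mathbf b(B_r(W))\ \text{ for all }W.\tag{5}$$

**Lemma 4 (Spreading).** *Every $\mathbf a\ge0$ satisfies $\mathbf a\preceq_r\sigma\mathbf 1$, where $\sigma=\gamma^{-1}\max\{q^{-r}\|\mathbf a\|_\infty,\ \|\mathbf a\|_1/N\}$.*

*Proof.* By (P2), $\mathbf a(W)\le\gamma\sigma\min\{q^r|W|,N\}\le\sigma|B_r(W)|$. ∎

A nearly uniform allocation can be leveled in a single step, however far its surpluses are from its deficits.

**Lemma 5 (Leveling).** *If $\mathbf x$ and $\mathbf x'$ have the same total, and all their entries lie in $[b,(1+\gamma)b]$, then $\mathbf x'\in\mathcal R(\mathbf x)$.*

*Proof.* We verify (5). If $|W|\le N/2$, then (P3) gives $\mathbf x(W)\le(1+\gamma)b|W|\le\mathbf x'(B_1(W))$.

Otherwise, $W'=\mathcal V\setminus B_1(W)$ has at most $N/2$ nodes. The same argument gives $\mathbf x'(W')\le\mathbf x(B_1(W'))\le\mathbf x(\mathcal V\setminus W)$. Subtracting from the common total yields $\mathbf x(W)\le\mathbf x'(B_1(W))$. ∎

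## V. Strategies and Winning Conditions

### A. The Defender's Strategy

We first reduce indefinite defense to a static condition.

**Definition 2.** A vector $\mathbf f\ge0$ is an *$M$-posture* for a node $u$ if
$$\|\mathbf f\|_1\le M,\qquad\|\mathbf f\|_\infty\le qM/N,\qquad \mathbf 1_{B_k(v)}\preceq_k\mathbf f\ \text{ for every }v\in B_1(u).$$

**Theorem 2 (Indefinite Defense).** *If a $d$-regular graph satisfies (P2) and (P3), and every node $u$ has an $M$-posture $\mathbf f_u$, then $\alpha(\mathcal G)\le200\gamma^{-3}M$.*

*Proof.* Let $X=200\gamma^{-3}M$ and $\rho=M/N$. Note that $\gamma q^k\le|B_k(u)|\le M$. Suppose first that the Attacker keeps its resource together and visits $u_0,u_1,\dots$. The Defender keeps a uniform *reserve*, from which it launches one *sortie* at every time $t$. This sortie has age $i$ at time $t+i$.

*Sorties.* Lemma 4 gives $\mathbf f_{u_t}\preceq_1\gamma^{-1}\rho\mathbf 1$. The sortie therefore takes at most $\gamma^{-1}\rho$ from each node and forms $\mathbf f_{u_t}$ at age $1$. Once $u_{t+1}$ is known, it assigns one unit to each target $w\in B_k(u_{t+1})$. This unit travels so as to be at $w$ at age $k+1$.

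Unassigned resource is dismissed at age $1$. The unit of $w$ is dismissed at the first age $i$ with $\operatorname{dist}(u_{t+i},w)>k+1-i$, and at age $k+1$ at the latest. Dismissal affects only later moves. The unit of $w=u_{t+k+1}$ is never dismissed early, so that node is guarded at time $t+k+1$.

*Returns.* The targets dismissed at age $i\ge2$ lie in $B_{k+2-i}(u_{t+i-1})$. Hence, for every $i\ge1$, the resource dismissed at age $i$ has total at most $12\gamma^{-1}M2^{-i}$. It has made only $i$ moves since its launch, so its entries are at most $3\gamma^{-1}\rho q^i$.

By Lemma 4, another $2i$ moves bring all its entries down to at most $12\gamma^{-2}\rho2^{-i}$. It then rejoins the reserve, at age $3i$. Summing over $i$, each node receives at most $12\gamma^{-2}\rho$ at any one time. The total away from the reserve never exceeds
$$\sum_{i\ge1}3i\cdot12\gamma^{-1}M2^{-i}=72\gamma^{-1}M.$$

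*The reserve.* Suppose the reserve is uniform after some move. After adding the returns and removing the next sortie, its entries lie between $(200-73\gamma)\gamma^{-3}\rho$ and $(200+12\gamma)\gamma^{-3}\rho$. The ratio of these numbers is at most $1+\gamma$. By Lemma 5, the next move can make the reserve uniform again.

To start the game, the Defender simulates this strategy from a uniform allocation at time $-k$, with $u_{-k}=\dots=u_0$. It uses the resulting $\mathbf x_1$.

*Splitting.* We use the superposition principle of [2]. Let $\mathbf x(u_0,\dots,u_t)$ be the allocation prescribed above for time $t+1$. Against a general play $\mathbf y_{s+1}=F_s\mathbf y_s$, the Defender uses
$$\mathbf x_{t+1}=\sum_{u_0,\dots,u_t}\Big([\mathbf y_0]_{u_0}\prod_{s<t}[F_s]_{u_{s+1}u_s}\Big)\mathbf x(u_0,\dots,u_t).$$
The weight of a walk is the sum of the weights of its one-step extensions. Adding the individual moves therefore gives a legal move. Each $\mathbf x(u_0,\dots,u_t)$ has at least one unit on every possible $u_{t+1}$, so $\mathbf x_{t+1}\ge\mathbf y_{t+1}$. ∎

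It remains to find cheap postures.

**Theorem 3 (Defender Winning Regime).** *A.a.s., every node has an $O(\Phi)$-posture. Consequently, $\alpha(\mathcal G)=O(\Phi)$.*

*Proof.* Fix $u$ and put $Q=q^{k+1}$. Lemma 4 provides two postures.

- Spread $\mathbf 1_{B_{k+1}(u)}$ for $k$ steps. Since $N<q^{2k+2}$, the result is a $3\gamma^{-1}Q$-posture.
- Take the uniform vector $3\gamma^{-1}q^{-k}\mathbf 1$. Since $q^{2k}\le N$, this is a $(3\gamma^{-1}Q/\lambda)$-posture.

These suffice if $k=0$ or $\nu\le C_0\max\{1,\lambda\}$, where $C_0$ is a large absolute constant. Assume that neither condition holds. Then $d\ge e^{C_0}$ and $d^{-1/2}\log d\le\lambda\le\log d$. In particular $Q\le(N\log N)^{2/3}$, so Lemma 3 applies. Put
$$m=\Big\lfloor\frac{\nu}{5(1+\log(2400/\gamma))}\Big\rfloor.$$
For large $C_0$, we have $m=\Theta(\mu)$ and
$$\max\{1,\lambda\}\le m\le\log d\le\lambda q,\qquad\Big(\frac{\gamma\lambda}{2400m}\Big)^m\ge d^{-1/5}.\tag{6}$$
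The last inequality follows from $\log(m/\lambda)\le\log(e+\tau)$ and the definition of $\nu$.

Call the sets $B_k(v)$, $v\in B_1(u)$, the *branches*. A node is *private* if it lies in exactly one branch. By (P4), the number of nodes in two or more branches is at most
$$\sum_{v\in B_1(u)}|B_k(v)|-|B_{k+1}(u)|=O(Q/\log d).$$

*Choosing hubs.* Let $L=\lceil mq^{k-1}/\lambda\rceil$. We greedily choose distinct *hubs* and put $1/L$ on each. A hub will serve several private nodes, all within distance $k$ of it and all in different branches. Let $W$ be the set of private nodes that have so far been served fewer than $L$ times.

While $|W|\ge Q/m$, let $r\le m$ be the largest integer with $|W|\ge Qr^2/m^2$. Each branch contains at most $3q^k\le|W|/(2r)$ nodes of $W$. By grouping branches, we obtain $W_1,\dots,W_r\subseteq W$, each of size at least $|W|/(2r)\ge Qr/(2m^2)$, such that no branch meets two of them.

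By (P2), the union of any $i$ of the sets $B_{k-1}(W_1),\dots,B_{k-1}(W_r)$ has at least $i\gamma rq^{2k}/(2m^2)$ nodes. Hall's theorem gives disjoint sets $A_i\subseteq B_{k-1}(W_i)$, each of size $\lfloor\gamma rq^{2k}/(2m^2)\rfloor$. Write this size as $\beta N/d$. Then $\gamma r\lambda/(4m^2)\le\beta\le1$. Since $(r/m)^r\ge e^{-m}$, (6) gives
$$(\beta/200)^r\ge\Big(\frac{\gamma\lambda}{800m}\Big)^r\Big(\frac rm\Big)^r\ge d^{-1/5}.$$

By (P5), at least $Nd^{-1/5}/4$ nodes have a neighbor in every $A_i$. This exceeds the number of earlier hubs, which is at most $3QL\le6mN/q$. Choose an unused such node as the next hub. It serves one node within distance $k$ from each $W_i$.

*Total cost.* Charge $1/(rL)$ to each node served in a step. Number the private nodes in reverse order of leaving $W$, starting with those that never leave. Whenever node $i$ is served, we have $3Q\ge|W|\ge i$, so $r\ge(m/2)\sqrt{i/Q}$. The hubs therefore carry a total of at most
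$$\sum_{i\le3Q}\frac2m\sqrt{Q/i}\le\frac{7Q}m.$$

When the procedure stops, only $O(Q/m)$ nodes of $B_{k+1}(u)$ are non-private or still in $W$. Put one unit on each, spread these units for $k$ steps by Lemma 4, and add the hubs. Call the result $\mathbf f$.

We have $\|\mathbf f\|_1=O(Q/m)$. By (6) and the choice of $L$, both $q^{-k}$ and $1/L$ are at most $\lambda q^{1-k}/m=qQ/(mN)$. Thus $\|\mathbf f\|_\infty=O(qQ/(mN))$. Each hub serves at most one node of any branch, so $\mathbf 1_{B_k(v)}\preceq_k\mathbf f$ for every $v\in B_1(u)$. Hence $\mathbf f$ is an $O(Q/\mu)$-posture. ∎

### B. The Attacker's Strategy

If $k=0$, the outdegree bound already gives $\alpha(\mathcal G)\ge\Phi$. It also suffices if $k=1$ and $dq>\delta N$, since then $\Phi\le N/q<d/\delta$. We set these two cases aside until Theorem 4.

Let $\ell\ge0$ be the least integer with
$$8q^\ell\log d\ge\log N,\tag{7}$$
and put $j=\ell+k+1$. The Attacker will run for $j$ steps. The first $\ell$ steps remove the advantage of an unusually good initial placement.

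If $\ell\ge1$, then $d<N^{1/8}$ and $q^{\ell-1}\le\log N$. Whether or not $\ell=0$, it follows that $q^j\le N^{3/4}\log N$ when $k\ge2$. When $k=1$, we have $\ell=0$ and $j=2$. In both cases, $dq^{j-1}\le\delta N$.

Let $T_u$ be the breadth-first search tree of depth $j$ rooted at $u$, with ports examined in a fixed order. We use the word *leaf* only for its nodes at depth $j$. A node is *clean* if no non-backtracking walk of length at most $k$ from it repeats a node.

**Lemma 6.** *A.a.s. the following hold.*

(a) *Some $T_u$ has at least $q^j/10$ clean leaves.*

(b) *For every $u$, every path of length at most $k$ has at most $22$ edges that are not in $T_u$ but have an end in $T_u$.*

*Proof.* (a) Follow a fixed word from a fixed node until a node repeats. By Lemma 1 and a union bound over words, a node fails to be clean with probability at most $3q^k\cdot2k^2/N=o(1)$. So a.a.s. at most $N/30$ nodes are not clean. Each is a leaf of at most $3q^j$ trees, so some tree has at most $q^j/10$ such leaves. By (P1), it has at least $q^j/5$ leaves in all.

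(b) We may assume $k\ge2$. Fix $u$, a starting node and a word, in at most $3N^{5/2}$ ways. Reveal the walk, and suppose it is a path $P$. Then run the search from $u$, which reveals at most $3q^j$ new pairs. The probability that $11$ of them lead into $P$ is at most
$$\big(6q^j(k+1)/N\big)^{11}\le N^{-11/4+o(1)}.$$
So a.a.s. this happens for none of the choices.

In each component of $P\cap T_u$, the node nearest the root is either $u$ or is discovered through such a pair. There are thus at most $11$ components. Each is a subpath of $P$ and accounts for at most two of the edges in question. ∎

We next describe what a single robot can do while the Attacker descends $T=T_u$. Write $v^-$ for the parent of $v$.

**Definition 3.** A *response* is a map $\varphi$ from the nodes of $T$ of depth less than $j$ to $\mathcal V$, such that $\varphi(v)\in B_1(\varphi(v^-))$ for $v\ne u$. It *meets* a leaf $w$ if $\varphi(w^-)=w$.

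Thus $\varphi(v)$ is where the robot goes after seeing the Attacker at $v$.

Suppose $\varphi$ meets a clean leaf $w$, and let $z$ be the ancestor of $w$ at depth $\ell$. The robot's route from $\varphi(z)$ to $w$ has $k$ steps. Deleting pauses and repeatedly cancelling immediate reversals leaves a non-backtracking walk $P_w$. This walk is a path, because $w$ is clean.

The *entry node* $b_w$ is the first node of the longest final segment of $P_w$ that lies in $T$. It is a descendant of $z$, since $w$ lies $k+1$ levels below $z$.

**Lemma 7.** *Distinct clean leaves met by the same response have distinct entry nodes.*

*Proof.* Leaves with different ancestors at depth $\ell$ have their entry nodes in disjoint subtrees. So let $w\ne w'$ share the ancestor $z$, and let their distance in $T$ be $2h+2$.

The two routes agree except in their last $h$ steps. Each step appends or deletes at most one final edge of the reduced walk. After removing their longest common initial segment, $P_w$ and $P_{w'}$ therefore have at most $2h$ edges in total.

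Suppose $b_w=b_{w'}$. If this node lies on the common segment, then both remainders lie in $T$. Otherwise it lies on both remainders, and the parts after it lie in $T$. In either case, $T$ contains a walk from $w$ to $w'$ of length at most $2h$, a contradiction. ∎

So nearly every meeting needs its own entry into $T$ from outside. We bound their number by extracting disjoint witnesses, in the spirit of Erdős and Tetali [14].

**Lemma 8.** *A.a.s., for every $u$, every response on $T_u$ meets $O(q^\ell\mu)$ clean leaves.*

*Proof.* Let $s=\lceil140q^\ell\mu\rceil$. Assume Lemma 6(b), and suppose $\varphi$ meets at least $89s+9q^\ell$ clean leaves.

*Selecting witnesses.* Discard the leaves with $P_w\subseteq T$. These have $b_w=\varphi(z)$, so Lemma 7 allows at most one per $z$, and at most $3q^\ell$ in all. For each remaining leaf, let $e_w\notin T$ be the edge by which $P_w$ arrives at $b_w$. By Lemma 7, an edge equals $e_w$ for at most two leaves.

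Call an edge *early* if it is $\varphi(v^-)\varphi(v)$ for some $v$ of depth at most $\ell$. Discard the at most $6q^\ell$ leaves for which $e_w$ is early.

Draw an arc from $w$ to $w'\ne w$ if $e_{w'}$ lies on $P_w$. By Lemma 6(b), all outdegrees are at most $44$. By Turán's theorem, there are $s$ remaining leaves with no arcs between them.

*Encoding.* Record $u$ and $\varphi(u)$. Also record a table which, for each word of length at most $\ell$ describing a node of $T$, gives the robot's move as a port number or a pause. The other entries of the table are arbitrary. By (7), the number of such records is at most
$$N^2(d+1)^{3q^\ell}\le\exp(20q^\ell\log d).$$

For each selected leaf $w$, record a triple:

1. the word of the tree path from $u$ to $b_w$;
2. the port of $e_w$ at $b_w$;
3. the word of $P_w$ up to and including $e_w$.

The $s$ triples are distinct, and there are at most $9dq^{j+k}$ possible triples.

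*Probability of a code.* Fix a code and reveal the walks that it describes. For each triple, follow the first word from $u$. Its first $\ell$ letters, together with the table, lead from $\varphi(u)$ to $\varphi(z)$. From there, follow the other word, stopping just before its last edge. This reveals $O(sj)=o(dN)$ ports and designates two ports per triple.

If the code comes from the selection above, then every revealed edge is a tree edge, an early edge, or an edge preceding $e_w$ on a selected $P_w$. Hence the $2s$ designated ports are distinct, unrevealed, and paired as the triples specify. By Lemma 1, this has probability at most $(2/(dN))^s$ for a fixed code.

Summing over records and unordered sets of triples gives a failure probability of at most
$$\exp(20q^\ell\log d)\Big(\frac{18e\,q^\ell\lambda}{s}\Big)^s\le\exp(20q^\ell\log d)\Big(\frac{\lambda}{e\mu}\Big)^s.$$
By (2), $\mu\log(e\mu/\lambda)\ge\frac12\nu\log(e+\tau)=\frac12\log d$. The bound is therefore at most $\exp(-50q^\ell\log d)\le N^{-6}$. ∎

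**Theorem 4 (Attacker Winning Regime).** *There is an absolute $c>0$ such that a.a.s., if $X<c\Phi$, an Attacker that never splits can defeat every Defender strategy within $\log_2N$ steps.*

*Proof.* In the two cases set aside above, $X<d+1$ for small $c$, and one step suffices. Otherwise, take $T=T_u$ from Lemma 6(a), and note that $j\le\log_2N$.

Suppose a Defender strategy survives every descent of $T$. Let $\mathbf x^v$ be the allocation it chooses after seeing the Attacker at $v$, and write $\mathbf x^v=K^v\mathbf x^{v^-}$.

Build a random response as follows. Draw $\varphi(u)$ from $\mathbf x^u/X$, and recursively draw $\varphi(v)$ from column $\varphi(v^-)$ of $K^v$. Then $\varphi(v)$ has distribution $\mathbf x^v/X$. Survival requires $[\mathbf x^{w^-}]_w\ge1$ for each leaf $w$, so each leaf is met with probability at least $1/X$.

Some response therefore meets at least $q^j/(10X)$ clean leaves. By Lemma 8, $X=\Omega(q^{j-\ell}/\mu)=\Omega(\Phi)$. ∎

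Theorems 3 and 4 complete the proof of Theorem 1.

## VI. Illustrative Examples

All statements about random graphs in this section hold a.a.s.

### A. Tori and Typical Graphs

On an undirected Cayley graph of an abelian group, the idea behind the cycle strategy of [1] applies. The Defender puts one unit on each node of $B_1(u_0)$, and every unit copies the Attacker's last move. Superposition handles splitting, so $\alpha=d+1$. For a random graph of the same fixed degree, $\mu=\Theta_d(1)$, and Theorem 1 gives $\alpha=\Theta_d(\sqrt N)$.

No choice of degree brings the typical ratio below this order. For $k=0$ we have $q>\sqrt N$. For $k\ge1$ we have $\Phi/\sqrt N=\sqrt{q\lambda}/\mu$ and $\max\{1,\lambda\}\le\sqrt{q\lambda}$. Moreover, $\nu=O(1)$ if $\lambda\le q^{-1/2}$, and $\nu\le\log d=O(\sqrt{q\lambda})$ otherwise. Hence $\alpha=\Omega(\sqrt N)$ for every $d$.

Conversely, $d=\Omega(\sqrt N)$ gives $k\le1$ and $\Phi\le\max\{q,N/q\}=O(d)$. Thus $\alpha=O(d)$ exactly when $d=\Omega(\sqrt N)$.

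### B. The Zigzag

Let $d=N^{\eta+o(1)}$ with $0<\eta\le1$ fixed. Theorem 1 gives $\alpha=N^{f(\eta)+o(1)}$, where $f(\eta)=\eta$ for $\eta\ge1/2$, and
$$f(\eta)=\min\{(k+1)\eta,\ 1-k\eta\}\quad\text{for }\frac1{2k+2}\le\eta\le\frac1{2k},\quad k\ge1.$$
The exponent falls to $1/2$ at $\eta=1/(2k)$ and peaks at $(k+1)/(2k+1)$ when $\eta=1/(2k+1)$. It is the mirror image of the cop-number exponent for binomial random graphs [5], which equals $1-f(\eta)$.

The theorem also gives the logarithmic factors near the peaks.

| Order of $d$ | Order of $\alpha(\mathcal G)$ |
|---|---|
| fixed $d\ge3$ | $N^{1/2}$ |
| $N^{1/5}$ | $N^{3/5}\log\log N/\log N$ |
| $N^{1/4}$ | $N^{1/2}$ |
| $N^{1/3}$ | $N^{2/3}\log\log N/\log N$ |
| $(N\log N)^{1/3}$ | $N^{2/3}/(\log N)^{1/3}$ |
| $N^{1/2}$ or more | $d$ |

Among degrees $d\le\sqrt N$, the fifth row is the most expensive, up to a constant factor. Indeed, $k\ge2$ gives $\Phi\le2\min\{q^{k+1},N/q^k\}\le2N^{3/5}$. For $k=1$, (2) gives $\mu\ge\lambda\tau^{1/3}/e$, and so
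$$\Phi=\frac{(N\lambda)^{2/3}}{\mu}\le\frac{eN^{2/3}}{(\log d)^{1/3}}=O\Big(\frac{N^{2/3}}{(\log N)^{1/3}}\Big).$$

## VII. Conclusion

We determined the order of the critical resource ratio on random regular graphs of every degree $d\ge3$, with two-way edges and self-loops. The ratio is set by the number of nodes that the Attacker threatens several steps ahead, divided by the number for which one unit of resource can be responsible. It is always at least of order $\sqrt N$, and it is not monotone in the degree.

**Future work.** Our constants are large, and we do not know whether $\alpha/\sqrt N$ converges for fixed $d$ or oscillates with $\log N$. The Defender's strategy uses both two-way edges and divisible resources. Its counterparts for random directed graphs and for indivisible robots remain to be found.
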